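# When can a global optimizer match the error of a single measurement? A critical dimension and its logarithmic correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the global minimization of a function known only through averages of noisy samples. In tests of their algorithm $\alpha$-DOGS in one, two and three dimensions, Beyhaghi, Alimo and Bewley saw the regret after $N$ samples descend to the *reference error* $\sigma_0/\sqrt N$, which is the uncertainty left by spending all $N$ samples at one point. We ask whether some algorithm returns to this level infinitely often on every twice continuously differentiable function, however degenerate its minima. Up to a constant factor, this is possible if and only if the dimension is at most three. In dimension four, the best possible guarantee exceeds the reference error by a factor $(\log N)^{1/4+o(1)}$. More generally, for $m$ continuous derivatives the critical dimension is $2m$, and the same factor appears there. Below the critical dimension, the reference error is attained on a set of budgets of positive logarithmic density, with a constant that does not depend on the function.

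## 1 Introduction

Consider the minimization of a function $f$ over $L=[0,1]^n$ when each sample returns one value of $f$, corrupted by noise of size $\sigma_0$. The $\alpha$-DOGS algorithm of Beyhaghi, Alimo and Bewley [1] addresses this problem by dividing its samples between new measurements and the refinement of old ones. Its convergence is established in [1] for twice differentiable $f$, without a rate. On two test functions with $n\le 3$, its regret was observed to approach the reference error $\sigma_0/\sqrt N$. Searching the whole domain thus cost about as much as evaluating $f$ at one known point. We determine how far this can be guaranteed from smoothness alone.

One class of earlier results concerns the worst case at each budget. For smoothness of order $m$, the minimax regret is of order $(\log N/N)^{m/(2m+n)}$ [2], which exceeds the reference error polynomially in every dimension.

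A second class restricts the near-optimal sets. If $\{f\le \min f+\varepsilon\}$ is regular and has volume of order $\varepsilon^\beta$ with $\beta\le n/m$, the local minimax rate is $N^{-m/(2m+n-m\beta)}$ up to logarithms [3]. Partition methods attain $N^{-1/(d+2)}$ up to logarithms, where $d$ is a near-optimality dimension [4–6]. These bounds come close to the reference error only in the extreme cases $\beta=n/m$ and $d=0$.

A third class concerns bandits with randomly drawn arms. Carpentier and Valko [7] showed that, if a fraction of order $\varepsilon^\beta$ of the arms is $\varepsilon$-optimal, the rate is $N^{-1/2}$ for $\beta<2$ and polynomially slower for $\beta>2$. Their threshold is the closest precursor of our critical dimension, although a smooth function need not obey any such power law. Katz-Samuels and Jamieson [8] observed that finding a good arm can cost much less than certifying it, and we use their type of performance measure. Our selection procedure is a modification of sequential halving [9, 10].

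Finally, lower bounds for one fixed instance are known in regression [11] and in optimization [12]. They hold along a subsequence of budgets. The present question calls for a function that is hard at *every* large budget.

Let $\rho_N$ be the ratio of the regret to the reference error, as made precise in Definition 1. We prove the following for $C^m(L)$, for every integer $m\ge1$.

a. If $n<2m$, one algorithm achieves $\rho_N\le C$ on a set of budgets of positive lower logarithmic density, for every $f$. No algorithm achieves $\liminf\rho_N=0$ for every $f$.

b. If $n=2m$, one algorithm achieves $\rho_N\le C(\log N)^{1/4}(\log\log N)^{1/2}$ for infinitely many $N$, for every $f$.

c. If $n\ge 2m$, then for every algorithm there is an $f$ with $\rho_N\ge c(\log N)^{1/4}(\log\log N)^{-5/4}$ for all large $N$.

Section 2 fixes the setting. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes. Two standard estimates are proved in the appendices.

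## 2 Regret, reference error and the Cartesian grid

An *algorithm* chooses points $x_1,x_2,\ldots\in L$, using earlier samples and independent randomness. After $k$ samples it names a *candidate* $\eta^k\in L$, whose regret is $r_k=f(\eta^k)-f^*$, where $f^*=\min_L f$. Only samples are counted as cost.

**Assumption 1.** $f\in C^m(L)$ for a known integer $m\ge1$. No bound on the derivatives is known.

**Assumption 2.** The $k$th sample is $f(x_k)+v_k$. Conditionally on the earlier samples and on the algorithm's random choices, $\mathbb E\,e^{tv_k}\le e^{t^2\sigma_0^2/2}$ for all real $t$.

We rescale so that $\sigma_0=1$, and write $\log$ for the logarithm to base 2. The letters $c,C$ denote positive constants depending only on $n$, $m$ and any subscripts shown.

**Definition 1.** The *sustained regret* and its ratio to the reference error are
$$R_N=\inf\big\{r\ge0:\ \mathbb P(r_k\le r\text{ for all }k\ge N)\ge\tfrac12\big\},\qquad \rho_N=\sqrt N\,R_N .$$

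Thus $R_N$ is nonincreasing, and a good candidate that is later abandoned earns no credit.

**Definition 2.** The Cartesian grid of level $s\ge 0$ divides $L$ into $2^{ns}$ closed cubes. Set $\varepsilon_s=2^{-ms}$. The *gap* of a cube $Q$ is $\min_Qf-f^*$. A cube of level $s$ is *near-optimal* if its gap is at most $\varepsilon_s$. Let $M_s$ be the number of such cubes and $V_s=2^{-ns}M_s$ their total volume. Set $V_s=1$ for $s<0$.

The parent of a near-optimal cube is near-optimal. Hence
$$V_0=1,\qquad V_{s+1}\le V_s,\qquad M_s\ge1. \tag{1}$$

**Definition 3.** To *measure* a cube $Q$, average $w$ fresh samples at each node of its equispaced tensor grid of $(m+1)^n$ points. Interpolate these averages by a polynomial $p_Q$ of degree at most $m$ in each variable. The *measured value* is $y(Q)=\min_Qp_Q$.

**Lemma 1.** *For $0<\varepsilon\le1$ and $0<\delta\le\frac12$ there is a choice $w\le C\varepsilon^{-2}\log(1/\delta)$, independent of $f$, with the following property. If $s$ is large enough, depending only on $f$, and $Q$ has level $s$ with $\varepsilon_s\le\varepsilon$, then $\max_Q|p_Q-f|\le\varepsilon$ with conditional probability at least $1-\delta$, given the past.*

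The proof is in Appendix A. We call this an $(\varepsilon,\delta)$-*measurement*, and call it *accurate* when $\max_Q|p_Q-f|\le\varepsilon$.

## 3 Random selection coordinated with a grid

The algorithm runs in stages $\ell=1,2,\ldots$, and stage $\ell$ aims at accuracy $\varepsilon_\ell$. It has one parameter $\gamma$.

- If $n<2m$, then $\gamma\in(n,2m)$ is fixed.
- If $n=2m$, then stage $\ell$ uses $\gamma=2m-\ell^{-1/2}$.

In both cases $1\le\gamma<2m$. For $0\le s\le\ell$, put
$$P_s=4\big\lceil 2^{\,6m+8+\gamma(\ell-s)}\big\rceil,\qquad \delta_s=4^{-m-4}(\ell-s+1)^{-2}.$$

In the critical dimension, each stage begins with an ordinary branch and bound search.

**Algorithm 1 (localization at stage $\ell$).**

1. Set $\Omega=L$ and $s=\lceil\ell/3\rceil$. Declare all cubes of level $s$ active.
2. If $s>\ell$, or if step 3 would bring the number of samples used in this call above $\varepsilon_\ell^{-2}$, return $\Omega$.
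3. Make an $(\varepsilon_s,2^{-(n+1)\ell})$-measurement of each active cube. Retain those whose measured value is within $3\varepsilon_s$ of the smallest, and let $\Omega$ be their union.
4. Take the children of the retained cubes as the active cubes, increment $s$, and go to step 2.

**Algorithm 2 (stage $\ell$ of the optimization).** The initial candidate is arbitrary, and the candidate changes only in step 4.

1. If $n<2m$, set $\Omega=L$. If $n=2m$, obtain $\Omega$ from Algorithm 1.
2. Draw $P_0$ cubes independently and uniformly from the cubes of level $\ell$ in $\Omega$. Record the order of the draws, and treat repetitions as distinct. All draws start as survivors.
3. For $s=1,\ldots,\ell$, make an $(\varepsilon_s,\delta_s)$-measurement of each survivor. If there are more than $P_s$ survivors, let $\bar y$ be the $(P_s/2)$th smallest measured value, and keep only the union of two groups:
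   - the $P_s/2$ survivors with the smallest measured values;
   - the $P_s/2$ *earliest drawn* survivors with $y\le\bar y+3\varepsilon_s$.
4. Each remaining survivor nominates a minimizer of its last polynomial over its cube. Average $\varepsilon_\ell^{-2}$ fresh samples at each nominee and at the current candidate. The point with the smallest average becomes the new candidate.

The two groups in step 3 deal with opposite situations. If good cubes are rare, the first group protects them. If many cubes look equally good, noise decides the ranking, and the second group carries the same early draws from round to round. The algorithm therefore does not need to know how rare the good cubes are.

## 4 Analysis of the algorithm

Fix $f$. In Lemmas 3–5, $\ell$ is taken large enough that Lemma 1 applies at all levels $s\ge\ell/3$.

**Definition 4.** The region $\Omega$ is *favorable* at stage $\ell$ if it contains every near-optimal cube of level $\ell$, and
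$$\min\{V_s,|\Omega|\}\le 8\cdot2^{\gamma(\ell-s)}V_\ell\qquad\text{for all }s\le\ell. \tag{2}$$

By (1), it suffices to check (2) for $s\ge0$.

**Lemma 2.** *Stage $\ell$ uses at most $CK\log(2K)\,\varepsilon_\ell^{-2}$ samples, where $K=\max\{1,(2m-\gamma)^{-1}\}$.*

*Proof.* Steps 1 and 4 use at most $C\varepsilon_\ell^{-2}$ samples, because $P_\ell=2^{6m+10}$. Step 3 uses at most
$$C\sum_{s=1}^{\ell}P_{s-1}\varepsilon_s^{-2}\log(1/\delta_s)\le C\varepsilon_\ell^{-2}\sum_{i\ge0}2^{-i/K}\log(i+2).$$
Since $\log(i+2)\le\log(2K)+\log(1+i/K)$, the last sum is at most $CK\log(2K)$. ∎

**Lemma 3.** *Given a favorable $\Omega$, with probability at least $0.9$ some nominee of stage $\ell$ has regret at most $3\varepsilon_\ell$.*

*Proof.* Each draw is near-optimal with probability $\omega=V_\ell/|\Omega|$. Call the first $\lceil4/\omega\rceil$ draws *early*. By (2) with $s=0$, their number is at most $5/\omega\le P_0$. Except with probability $e^{-4}<0.02$, some early draw is near-optimal. Let $Q^*$ be the first such draw.

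Let $Z_s$ count the early draws with gap at most $6\varepsilon_s$. Since $6\varepsilon_s\le 2^{3m}\varepsilon_s$, the cubes of level $\ell$ with such a gap have total volume at most $V_{s-3}$. By (2), $Z_s$ is therefore binomial with
$$\mathbb EZ_s\le40\cdot2^{\gamma(\ell-s+3)}\le P_s/24.$$
A binomial variable $Z$ satisfies $\mathbb P(Z\ge z)\le2^{-z}$ whenever $z\ge6\,\mathbb EZ$. Hence $Z_s<P_s/4$ for all $s$, except with probability $\sum_s2^{-P_s/4}<0.01$.

Round $s$ measures at most $P_{s-1}\le4^mP_s$ cubes. By Markov's inequality, the probability that at least $P_s/4$ of these measurements are inaccurate is at most $4^{m+1}\delta_s$. The probability that $Q^*$ is measured inaccurately in round $s$ is at most $\delta_s$. Summed over $s$, these probabilities are less than $0.03$.

Suppose that none of these failures occurs, and that $Q^*$ enters a round $s$ with more than $P_s$ survivors. At least one of the $P_s/2$ smallest measured values is accurate, so $\bar y\ge f^*-\varepsilon_s$. Consequently
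$$y(Q^*)\le f^*+2\varepsilon_s\le\bar y+3\varepsilon_s,$$
and $Q^*$ is eligible for the second group.

If $Q^*$ is not in the first group, then $\bar y\le y(Q^*)\le f^*+2\varepsilon_s$. Every eligible cube that was measured accurately then has gap at most $6\varepsilon_s$. Thus fewer than $Z_s+P_s/4<P_s/2$ early draws are eligible, and $Q^*$ belongs to the second group.

It follows that $Q^*$ survives every round. Its last polynomial is within $\varepsilon_\ell$ of $f$, so its nominee has regret at most $3\varepsilon_\ell$. ∎

**Lemma 4.** *Suppose that $\Omega$ is favorable at stage $\ell$ with probability at least $0.9$, and that stages $1,\ldots,\ell$ use at most $N$ samples. Then $R_N\le C\varepsilon_\ell$.*

*Proof.* Let $E_i$ be the largest absolute error among the averages in step 4 of stage $i$. There are at most $2^{6m+10}+1$ such averages, so $\mathbb EE_i\le C\varepsilon_i$. The new candidate is worse than the best of the compared points by at most $2E_i$.

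By Markov's inequality, $2\sum_{i\ge\ell}E_i\le C\varepsilon_\ell$ with probability at least $0.9$. Together with Lemma 3, this shows that, with probability at least $0.7$, every candidate from the end of stage $\ell$ onward has regret at most $(3+C)\varepsilon_\ell$. ∎

The next lemma is the source of the fractional power of the logarithm. Either $M_s$ grows quickly enough for (2) to hold without localization, or it grows slowly enough for localization to come within $O(\sqrt\ell)$ levels of the target.

**Lemma 5.** *If $n=2m$, there are infinitely many stages at which $\Omega$ is favorable with probability at least $0.9$.*

*Proof.* Algorithm 1 measures fewer than $2^{n\ell+1}$ cubes. All its measurements are therefore accurate with probability at least $1-2^{1-\ell}$, and we work on this event.

At level $s$, every measured value is at least $f^*-\varepsilon_s$, while a near-optimal cube has measured value at most $f^*+2\varepsilon_s$. By induction, every near-optimal cube is retained at each completed level. In particular, $\Omega$ contains the near-optimal cubes of level $\ell$.

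The smallest measured value at level $s$ is at most $f^*+\varepsilon_s$, so each retained cube has gap at most $5\varepsilon_s$. Hence
$$|\Omega|\le V_{s-3}\quad\text{once level $s$ is completed.} \tag{3}$$
It remains to verify (2), for which we distinguish two cases. Note that $V_s/V_\ell=2^{n(\ell-s)}M_s/M_\ell$ and $\gamma=n-\ell^{-1/2}$.

*Case 1: $\log M_s-2\sqrt s$ is unbounded above.* For infinitely many $\ell$, this sequence attains its maximum over $0\le s\le\ell$ at $s=\ell$. For such $\ell$,
$$\log(M_s/M_\ell)\le-2(\sqrt\ell-\sqrt s)\le-(\ell-s)/\sqrt\ell ,$$
which gives (2).

*Case 2: $M_s\le C_f2^{2\sqrt s}$ for all $s$.* The first level of Algorithm 1 costs at most $C\ell\,2^{4m\ell/3}=o(\varepsilon_\ell^{-2})$ samples. By (3), a later level $s$ has at most $2^{4n}M_{s-4}$ active cubes. The later levels up to $s_0=\ell-\lceil2\sqrt\ell\rceil$ therefore cost at most
$$C_f\,\ell\,2^{2\sqrt\ell}\,4^{ms_0}=o(\varepsilon_\ell^{-2})$$
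samples in total. For large $\ell$, level $s_0$ is thus completed. Then $|\Omega|\le V_{s_1}$, where $s_1=s_0-3\ge\ell-3\sqrt\ell\ge\ell/2$.

There are infinitely many $\ell$ such that $M_s\le M_\ell$ for $\ell/2\le s\le\ell$. Indeed, if $M_s$ is unbounded, take the indices of its running maxima. If it is bounded, take the large indices at which this integer sequence equals its upper limit.

For such $\ell$, and with $s'=\max\{s,s_1\}$,
$$\min\{V_s,|\Omega|\}\le V_{s'}\le2^{n(\ell-s')}V_\ell\le8\cdot2^{\gamma(\ell-s')}V_\ell\le8\cdot2^{\gamma(\ell-s)}V_\ell .$$
This is (2). ∎

The *lower logarithmic density* of a set $S$ of positive integers is $\liminf_{x\to\infty}(\ln x)^{-1}\sum_{N\in S,\,N\le x}1/N$.

**Theorem 1.** *Let $n<\gamma<2m$. For every $f\in C^m(L)$, Algorithm 2 satisfies $\rho_N\le C_\gamma$ on a set of budgets $N$ of lower logarithmic density at least $1-n/\gamma$.*

*Proof.* We use the counting argument behind Riesz's rising sun lemma. Put $\psi(s)=\gamma s+\log V_s$. By (1),
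$$\psi(0)=0,\qquad\psi(s+1)\le\psi(s)+\gamma,\qquad\psi(s)\ge(\gamma-n)s.$$
Call $\ell$ a *record* if $\psi(\ell)\ge\psi(s)$ for $0\le s\le\ell$. The running maximum of $\psi$ increases only at records, and by at most $\gamma$ each time. For every $t$, at least $(1-n/\gamma)t$ of the indices $1,\ldots,t$ are therefore records. At a record, $\Omega=L$ is favorable.

By Lemma 2, stages $1,\ldots,\ell$ use at most $N_\ell=A\,4^{m\ell}$ samples, for an integer $A$ depending only on $n,m,\gamma$. At every large record, Lemma 4 gives $R_{N_\ell}\le C\varepsilon_\ell$. Hence $\rho_N\le C_\gamma$ for $N_\ell\le N<N_{\ell+1}$. These intervals have equal logarithmic length, which gives the stated density. ∎

**Remark 1.** Given $n$ and $0<\delta<1$, take $m>n/\delta$ and $\gamma=2m-1$. In any dimension, one algorithm then attains the reference error on every $C^\infty$ function, up to a constant depending only on $n$ and $\delta$, on a set of budgets of lower logarithmic density at least $1-\delta$.

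**Theorem 2.** *Let $n=2m$. For every $f\in C^m(L)$, Algorithm 2 satisfies*
$$\rho_N\le C(\log N)^{1/4}(\log\log N)^{1/2}\qquad\text{for infinitely many }N.$$

*Proof.* Lemma 2 applies with $K=\sqrt\ell$, so stages $1,\ldots,\ell$ use at most $N_\ell=\lceil C\varepsilon_\ell^{-2}\sqrt\ell\log(2\ell)\rceil$ samples. By Lemmas 4 and 5, $\rho_{N_\ell}\le C\ell^{1/4}(\log 2\ell)^{1/2}$ for infinitely many $\ell$. Finally, $\log N_\ell\asymp\ell$. ∎

## 5 Lower bounds

In this section the noise is independent standard Gaussian, as in the model problems of [1] after scaling. An arbitrary algorithm is fixed.

We use the following inequality, recalled in Appendix B. If a sampling procedure stops at a bounded stopping time $\tau$, and the event $E$ is determined by then, then for any two objectives $f,f'$,
$$\mathbb P_{f'}(E)\le2\,\mathbb P_f(E)+\mathbb E_f\sum_{k\le\tau}\big(f(x_k)-f'(x_k)\big)^2. \tag{4}$$

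### 5.1 Nested plateaus

Fix a smooth function $\varphi$ with values in $[0,1]$, supported inside the open unit cube and equal to 1 on $[\frac14,\frac34]^n$. Write $\varphi_Q$ for its copy rescaled to a cube $Q$. Choose heights $a_j$ decreasing strictly to 0, and powers of two $h_j$, such that for $j\ge j_0$
$$h_j\le h_{j-1}/2\le1,\qquad\sum_ja_jh_j^{-m}<\infty. \tag{5}$$

Start with $f_{j_0}\equiv a_{j_0}$ and any cube $D_{j_0}\subset L$ of side $h_{j_0-1}/2$. At generation $j$, the function $f_j$ equals its minimum $a_j$ on a cube $D_j$ of side $h_{j-1}/2$. Divide $D_j$ into $\kappa_j=(h_{j-1}/(2h_j))^n$ open *cells* of side $h_j$, and put
$$f_{j+1}=f_j-\sum_Q(a_j-z_Q)\varphi_Q,\qquad z_Q\in[a_{j+1},a_j].$$
At least one cell must have $z_Q=a_{j+1}$. The concentric cube of half its side becomes $D_{j+1}$.

By (5), $f_j$ converges in $C^m(L)$ to a function $f$, and $f^*=0$. If $U_j$ is the union of the cells with $z_Q<a_j$, then
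$$0\le f_j-f\le a_j\mathbf 1_{U_j}. \tag{6}$$

One well per generation, in the spirit of [12], shows that neither the order nor the restriction to a subset of budgets can be removed from Theorem 1.

**Theorem 3.** *For all $n,m$ and every algorithm, there is an $f\in C^m(L)$ with $\liminf\rho_N\ge c$, and another with $\limsup\rho_N=\infty$.*

*Proof.* Suppose that $\kappa_j\ge16$, and let $N_j=\lfloor\kappa_ja_j^{-2}/4\rfloor$. By averaging over the cells, some cell $Q$ satisfies
$$2\,\mathbb P_{f_j}(\eta^{N_j}\in Q)+a_j^2\,\mathbb E_{f_j}\#\{k\le N_j:x_k\in Q\}\le\frac{2+a_j^2N_j}{\kappa_j}\le\frac38.$$
Take $z_Q=a_{j+1}$ for this cell, and leave the other cells at height $a_j$. By (4) and (6), $\mathbb P_f(\eta^{N_j}\in Q)\le\frac38$. Since $f\ge a_j$ outside $Q$, we have $R_N\ge a_j$ for $N\le N_j$.

Now take $a_j=2^{-j}h_j^m$. If $h_j=32^{-j}$, then $\kappa_j=16^n$, and $\rho_N\ge a_j\sqrt{N_{j-1}}\ge c$ for $N_{j-1}<N\le N_j$. If $h_j=2^{-j^2}$ and $j_0$ is large, then $\kappa_j\to\infty$, and so $\rho_{N_j}\to\infty$. ∎

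**Remark 2.** This argument cannot give $\rho_N\to\infty$ when $n=2m$. Just after $N_j$, the bound that it gives is at most $(a_{j+1}/a_j)(h_{j-1}/h_j)^m$. The partial products of these numbers telescope to a constant times $a_{j+1}h_j^{-m}$, which tends to zero.

### 5.2 Wells of graded depth

Let $n\ge2m$. Each generation will now contain many wells of many different depths. Put
$$J_j=\lceil3j\log j\rceil,\qquad a_j=2^{-(J_1+\cdots+J_{j-1})},$$
and let $h_j$ be the power of two in $[\,j^2a_j^{1/m},\,2j^2a_j^{1/m})$. For large $j_0$, condition (5) holds, and
$$\kappa_j\ge16^{-n}4^{J_{j-1}}. \tag{7}$$

Fix a large $j$, suppose that $f_j$ has been constructed, and write $J=J_j$. For $0\le i\le J$, define
$$d_i=2^{-i}a_j,\quad u_i=d_i^{-2},\quad q=\lceil3\log j\rceil,\quad w_i=\Big\lfloor\frac{u_i}{200q}\Big\rfloor,\quad B_i=\Big\lfloor\frac{j\,u_i}{10^8q^2}\Big\rfloor .$$
For large $j$ we have $u_i/(400q)\le w_i\le B_i$.

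A *depth assignment* $\lambda$ maps the cells to $\{0,\ldots,J\}$. It defines a possible choice $f^\lambda$ of $f_{j+1}$, through $z_Q=d_{\lambda(Q)}$. We begin with independent random depths, whose tails $\pi_i=\mathbb P(\lambda(Q)\ge i)$ are
$$\pi_0=1,\qquad\pi_i=j^{-3}\,4^{-i(1-2/j)}\quad(1\le i\le J).$$
Then $\mathbb P(\lambda(Q)=i)\ge\pi_i/2$. Moreover,
$$\sum_{b=0}^i\pi_bu_b\ge\frac j8\,\pi_{i+1}u_i\qquad(0\le i<J). \tag{8}$$
To see this, note that $\pi_{i+1}u_i\le j^{-3}4^{2i/j}u_0$. If $i<j/2$, the term $b=0$ suffices. Otherwise there are at least $j/2$ indices $b$ with $i-j/2<b\le i$, and each contributes at least $\frac14j^{-3}4^{2i/j}u_0$.

A *probe* of a cell returns $d_{\lambda(Q)}$ plus independent standard Gaussian noise. The next lemma bounds the number of deep cells that any procedure can single out. Its proof treats each cell as a stopping problem, an idea familiar from bandit theory [13].

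**Lemma 6.** *Fix $i<J$. Consider a sequential procedure that makes at most $B$ probes, and that may at any time reveal a cell, thereby learning its depth. A revealed cell is not probed again, and a cell is revealed at the latest after its $w_i$th probe. Let $X$ count the cells of depth greater than $i$ that are probed $w_i$ times. Then*
$$\mathbb E\,2^X\le e^{\nu B},\qquad\nu=\frac{38400\,q}{j\,u_i}.$$

*Proof.* First consider a single cell, probed until a stopping time $\tau\le w_i$. Let $I$ be the indicator that its depth exceeds $i$ and $\tau=w_i$. Write $\mathbb P_b$ for the law given depth $b$. For $b\le i<b'$, inequality (4) and Markov's inequality give
$$\mathbb P_{b'}(\tau=w_i)\le \mathbb P_{b'}(\tau\ge w_b)\le2\,\mathbb P_b(\tau\ge w_b)+d_b^2\,\mathbb E_b\tau\le\frac{3\,\mathbb E_b\tau}{w_b}.$$
Averaging over $b'>i$ yields $\mathbb E_b\tau\ge w_b\,\mathbb EI/(3\pi_{i+1})$. By (8),
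$$\mathbb E\tau\ge\sum_{b\le i}\frac{\pi_b}2\cdot\frac{u_b}{400q}\cdot\frac{\mathbb EI}{3\pi_{i+1}}\ge\frac2\nu\,\mathbb EI .$$
For large $j$ we have $\nu w_i\le1$, and so $e^{-\nu\tau}\le1-\nu\tau/2$. Therefore
$$\mathbb E\big[2^Ie^{-\nu\tau}\big]\le1-\tfrac\nu2\mathbb E\tau+\mathbb EI\le1. \tag{9}$$

For a list $\mathbf y$ of probe results from one cell, define $\Psi(\mathbf y)$ by backward induction. If $\mathbf y$ has length $w_i$, put $\Psi(\mathbf y)=1+\mathbb P(\text{depth}>i\mid\mathbf y)$. Otherwise put
$$\Psi(\mathbf y)=\max\big\{1,\ e^{-\nu}\,\mathbb E[\Psi(\mathbf y,Y)\mid\mathbf y]\big\},$$
where $Y$ is the next probe. Then $\Psi\ge1$, and $\Psi(\emptyset)$ is the maximum of the left side of (9) over all stopping times. Thus $\Psi(\emptyset)=1$.

Now return to the full procedure. Give each unrevealed cell the weight $\Psi$ of its list. Give each revealed cell weight 2 if it is counted by $X$, and weight 1 otherwise.

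Given the history, the depths of the unrevealed cells are independent, and the law of each depends only on its own list. By the definition of $\Psi$, the product of all the weights, multiplied by $e^{-\nu\cdot(\text{number of probes})}$, is a supermartingale under both probes and revelations. It starts at 1 and ends at a value of at least $2^Xe^{-\nu B}$. ∎

A random assignment is likely to be hard at any one accuracy. It may nevertheless be easy at a few of the $J$ accuracies, and we can allow no exceptions. We remove them by running the algorithm repeatedly and making shallower every deep well that it finds. This repair is similar in spirit to resampling proofs of the local lemma [14].

**Lemma 7.** *For large $j$ there is a depth assignment $\lambda$ with the following properties.*

a. *Some cell has depth $J$.*

b. *For every $i<J$, the probability under $f^\lambda$ that $\eta^{B_i}$ lies in a cell of depth greater than $i$ is at most $1/16$.*

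c. *Under $f_j$, the expected number of the first $j\,a_j^{-2}$ samples that fall in cells of positive depth is at most $2j^{-2}a_j^{-2}$.*

*Proof.* Start from the random assignment, and perform phases $i=0,\ldots,J-1$ in order. Each phase consists of $400q$ trials.

A *trial* of phase $i$ runs the algorithm afresh on the current $f^\lambda$ for $B_i$ samples, and then takes $w_i$ further samples at its candidate. A cell is *marked* if it receives at least $w_i$ samples in this trial. After the trial, every marked cell of depth greater than $i$ is *reset* to depth $i$. Let $X_i$ be the number of cells reset in phase $i$.

*Step 1: few cells are reset.* Phases $0,\ldots,i$ can be simulated by a procedure of the kind in Lemma 6, acting on the original depths. Reveal a cell at its $w_i$th probe, or at the end of a trial that marks it, whichever comes first.

Samples in revealed cells, and samples outside the cells, have known distributions and need no probe. An unrevealed cell still has its original depth. A sample at a point $x$ of such a cell is produced from one probe $Y$ as
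$$(1-\varphi_Q(x))\,a_j+\varphi_Q(x)\,Y+\sqrt{1-\varphi_Q(x)^2}\;\xi,$$
where $\xi$ is an independent standard Gaussian.

A cell reset in phase $i$ was never marked before, since otherwise its depth would already be at most $i$. It therefore has original depth greater than $i$ and is probed $w_i$ times. Thus $X_i\le X$.

The total number of probes is at most
$$B=400q\sum_{b\le i}2B_b\le1100\cdot10^{-8}\,j\,u_i/q,$$
so $\nu B<\ln2$. Lemma 6 and Markov's inequality give
$$\mathbb P(X_i>q)\le2^{1-q}\le2j^{-3}. \tag{10}$$

*Step 2: each phase meets a hard assignment.* Let $F_i(\lambda)$ be the probability that a trial of phase $i$, run on $f^\lambda$, marks some cell of depth greater than $i$. Let $G_i$ be the event that the current assignment has $F_i>1/40$ before every trial of phase $i$.

A trial that begins with $F_i>1/40$ resets at least one cell with conditional probability greater than $1/40$. By successive conditioning,
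$$\mathbb E\big[2^{-X_i}\mathbf 1_{G_i}\big]\le(1-1/80)^{400q}\le e^{-5q}.$$
Hence
$$\mathbb P(G_i\cap\{X_i\le q\})\le2^qe^{-5q}\le j^{-3}. \tag{11}$$

*Step 3: choice of an outcome.* Since $J=O(j\log j)$, the bounds (10) and (11) show that, with probability $1-o(1)$, every $X_i$ is at most $q$ and no $G_i$ occurs.

The initial number of cells of depth $J$ is binomial. We have $J-J_{j-1}\le3\log j+6$ and $2J/j\ge6\log j$. By (7), the mean of this number is
$$\kappa_j\pi_J\ge c\,j^{-3}\,4^{J_{j-1}-J+2J/j}\ge c\,j^3.$$
With probability $1-o(1)$, the number therefore exceeds $Jq=O(j\log^2j)$.

Finally, $\pi_1\le j^{-3}$. By Markov's inequality, the initial assignment has property (c) with probability at least $1/2$.

Fix an outcome for which all these statements hold, and let $\lambda$ be the final assignment. At most $Jq$ cells were reset, so (a) holds. No depth was increased, so (c) holds.

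*Step 4: later resets preserve hardness.* Fix $i<J$. Some assignment $\lambda'$ met in phase $i$ has $F_i(\lambda')\le1/40$, and $\lambda\le\lambda'$.

The two assignments differ only on cells reset in phases $b\ge i$. There are at most $q$ such cells for each $b$. Each of them has $\lambda'>i$, and $|f^\lambda-f^{\lambda'}|\le d_b$ on it.

Stop a trial of phase $i$ as soon as some cell with $\lambda'>i$ has received $w_i$ samples, and let $E$ be the event that this happens. If it does not happen, stop at the end of the trial. On every sample path,
$$\sum_{k\le\tau}\big(f^\lambda(x_k)-f^{\lambda'}(x_k)\big)^2\le q\,w_i\sum_{b\ge i}d_b^2\le\frac1{150}.$$
Every cell with $\lambda>i$ also has $\lambda'>i$. Therefore, by (4),
$$F_i(\lambda)\le\mathbb P_{f^\lambda}(E)\le\frac2{40}+\frac1{150}<\frac1{16}.$$
A cell that contains the candidate is always marked, so (b) follows. ∎

**Theorem 4.** *Let $n\ge2m$. For every algorithm there is an $f\in C^m(L)$ such that*
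$$\rho_N\ge c\,(\log N)^{1/4}(\log\log N)^{-5/4}\qquad\text{for all sufficiently large }N.$$

*Proof.* Take $j_0$ large, and use Lemma 7 to choose $f_{j+1}$ for each $j\ge j_0$ in turn. Property (a) supplies the next plateau. Let $f$ be the limit.

Fix a generation $j$ and an index $i<J_j$. Let $W$ be the union of the cells of that generation with depth greater than $i$. Since $B_i\le(j+1)a_{j+1}^{-2}$, inequality (6) and property (c) for generation $j+1$ give
$$\mathbb E_{f_{j+1}}\sum_{k\le B_i}\big(f_{j+1}(x_k)-f(x_k)\big)^2\le\frac2{(j+1)^2}.$$
By (4) and property (b),
$$\mathbb P_f(\eta^{B_i}\in W)\le\frac18+\frac2{(j+1)^2}<\frac12.$$
Outside $W$ we have $f=f_{j+1}\ge d_i$. Hence $R_N\ge d_i$ for all $N\le B_i$.

List the budgets $B_i$ of all generations in the lexicographic order of $(j,i)$, with $0\le i<J_j$. The ratio of consecutive entries tends to 4. This includes the passage between generations, because $d_{J_j}=a_{j+1}$. Every large $N$ therefore satisfies $B_i/5\le N\le B_i$ for some pair $(j,i)$, and then
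$$\rho_N\ge d_i\sqrt{B_i/5}\ge c\,\frac{\sqrt j}{\log j}.$$
For this pair, $\log N\asymp j^2\log j$. Thus $j\asymp(\log N/\log\log N)^{1/2}$, and the theorem follows. ∎

## 6 Conclusions

This paper determines when smoothness alone allows a global optimizer to reach the reference error of [1] infinitely often. For twice continuously differentiable objectives, the results are as follows.

a. For $n\le3$, the dimensions tested in [1], the reference error can be attained on every objective up to a constant factor, on a positive proportion of the scales of $N$. Its order cannot be improved.

b. For $n=4$, the best guarantee is $\sigma_0N^{-1/2}(\log N)^{1/4+o(1)}$.

c. For $n\ge4$, every algorithm, including $\alpha$-DOGS, has an objective on which the ratio of the sustained regret to the reference error tends to infinity.

The upper and lower bounds in the critical dimension differ by a factor of order $(\log\log N)^{7/4}$, and we have not closed this gap. The upper bounds concern Algorithm 2, whose constants were chosen for ease of proof and which has not been tested numerically. Whether $\alpha$-DOGS itself satisfies the conclusion of Theorem 1 remains open.

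## Appendix A: Polynomial measurement of a cube

We prove Lemma 1. Let $\Lambda$ be the Lebesgue constant of the interpolation in Definition 3. It depends only on $n$ and $m$.

The interpolation reproduces polynomials of total degree at most $m$. The derivatives of $f$ of order $m$ are uniformly continuous. By Taylor's theorem, interpolating the exact values of $f$ on a cube of level $s$ therefore has error $o(2^{-ms})$, uniformly over the cubes. For large $s$ this error is at most $\varepsilon_s/2$.

Take $w=\lceil8\Lambda^2\varepsilon^{-2}\ln(2(m+1)^n/\delta)\rceil$. By Assumption 2, the average at a given node errs by more than $\varepsilon/(2\Lambda)$ with conditional probability at most
$$2\exp\big(-w\varepsilon^2/(8\Lambda^2)\big)\le\delta/(m+1)^n.$$
If this happens at no node, the noise changes the interpolant by at most $\varepsilon/2$. A union bound completes the proof.

## Appendix B: Change of measure

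We prove (4). Let $\mathbb P$ and $\mathbb P'$ be the laws of the stopped history, including the internal randomness, under $f$ and $f'$. The squared Hellinger distance is at most the Kullback–Leibler divergence [15, Lemma 2.4]. Together with the triangle inequality in $L^2$, this gives
$$\Big(\sqrt{\mathbb P'(E)}-\sqrt{\mathbb P(E)}\Big)^2\le\int\big(\sqrt{d\mathbb P'}-\sqrt{d\mathbb P}\big)^2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P').$$
Hence $\mathbb P'(E)\le2\,\mathbb P(E)+2\,\mathrm{KL}(\mathbb P\,\|\,\mathbb P')$. For standard Gaussian noise, the chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\tfrac12\,\mathbb E_f\sum_{k\le\tau}\big(f(x_k)-f'(x_k)\big)^2,$$
which proves (4).
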